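\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Srt}{S_{\mathrm{routing}}}
\newcommand{\Srl}{S_{\mathrm{rateless}}}
\newcommand{\Snc}{S_{\mathrm{coding}}}

\begin{document}
\title{The Coding Gain for One-to-Many File Transfer in Peer-to-Peer
Networks with Downlink Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much coding can save when one source sends a
file to the peers of a fully connected peer-to-peer (P2P) network and
each peer has its own deadline. The file is divisible, peers neither
join nor leave, and the only constraints are constant uplink
capacities $U_i$ and downlink capacities $D_i$. Over networks with at
most $N$ peers and $U_i\le\sigma D_i$, where $\sigma\ge1$, the
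worst-case ratio between the source uplinks needed by routing and by
network coding is shown to be $\Theta(\min(\sigma,N))$. In contrast,
ideal rateless coding at the source with depth-2 forwarding needs at
most three times the source uplink of network coding in every network.
For the sum download time of all $N$ peers, the ratio between routing
and network coding is at most $1+4\sigma/(N+1)$, and it stays bounded
away from one in a family with $\sigma=\Theta(N)$. Under the usual
assumption $D_i\ge U_i$, routing needs at most twice the source uplink
of network coding, but the three classes of schemes remain distinct.
With five receivers and one helper, rateless coding gives a smaller sum
download time than any routing scheme. With 29 peers, there are
deadlines that can be met only if an unfinished peer combines packets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A P2P system lets a server with a small uplink deliver a large file to
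many users. A designer of such a system has three options. The nodes can
route pieces of the file, the source can apply a rateless code whose
chunks the peers forward, or every node can perform network coding
\cite{ACLY,LYC}. Each option is more costly to implement than the one
before it, so it is useful to know what each can gain.

When the access links are the only bottlenecks, earlier results favor
routing. Li, Chou and Zhang \cite{Mutualcast} show that depth-2 routing
trees minimize the maximum download time under uplink constraints, and
Kumar and Ross \cite{KR} solve that problem by routing with downlink
constraints as well. Chiu \emph{et al.} \cite{Chiu} find that coding
gives no throughput advantage in a star network. Karag\"oz \emph{et
al.} \cite{Karagoz} reach the same conclusion for multi-resolution
streaming under uplink constraints.

Other work lets the peers finish at different times. Ezovski, Tang and
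Andrew \cite{Ezovski} study the average finish time. Wu \emph{et al.}
\cite{Wu} describe, for a given finishing order, the download times
achievable by network coding under uplink constraints, and give a
routing scheme that comes close to them in experiments. Chang \emph{et
al.} \cite{Chang} also use a linear optimization framework. They
exhibit an advantage of coding in a network that changes during the
transfer.

Xie, van der Schaar and Wesel \cite{XSW} bring downlink constraints
into the minimization of weighted sum download time (WSDT), and they
use all three options. Network coding gives their static optimum, while
their low-complexity schemes use routing or rateless coding on trees of
depth at most two. They adopt rateless codes mainly to simplify the
protocol, and they conjecture that their dynamic rateless scheme is
close to optimal over a wide range of parameters.

This paper asks how far the routing and rateless architectures of
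\cite{XSW} can be from optimal, even with the best possible schedule.
As in \cite{XSW}, the nodes cooperate and a central scheduler knows the
network. To our knowledge, the examples below are the first in which
coding is needed to meet the deadlines of a single divisible file in an
unchanging network constrained only by its access links.

\section{Main Contribution}
\label{sec:contribution}

Two attributes organize the results. The first is the resource that
coding saves: one can fix the deadlines and compare source uplinks, or
fix the source uplink and compare download times. The second is a bound
$\sigma\ge1$ on the ratios $U_i/D_i$. The case $\sigma=1$ is the one
treated in \cite{XSW}, where any uplink in excess of the downlink is
left unused. A large $\sigma$ allows relays that are fed slowly but can
serve many peers.

Section~\ref{sec:model} defines the three classes of schemes.
Section~\ref{sec:lower} constructs networks with $N=7n+3$ peers and
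$\sigma=7n$ in which routing needs at least $n/210$ times the source
uplink that coding needs. The coded scheme uses four XOR operations,
all at the source. In the same networks the relative gain in sum
download time does not vanish as $N$ grows, although the gain that we
prove is only about $0.02\%$.

Section~\ref{sec:upper} gives the upper bounds. Depth-2 routing meets
the deadlines of any network coding scheme if the source uplink is
multiplied by $\max(2,1+\sigma/4)$, or if the deadlines are extended by
$2\sigma B/C$, where $B$ is the file size and $C$ is the total uplink.
The worst-case gain in source uplink is therefore
$\Theta(\min(\sigma,N))$. Depth-2 rateless coding needs a factor of at
most 3, whatever $\sigma$ and $N$ are. Thus the rateless architecture
of \cite{XSW}, suitably scheduled and with peers forwarding stored
chunks, is within a constant factor of optimal in source uplink, and
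routing is not.

Section~\ref{sec:small} returns to the case $D_i\ge U_i$. It shows that
routing can fail to minimize WSDT, and that rateless coding can fail to
meet deadlines that network coding meets. Section~\ref{sec:conclusion}
closes with the questions that remain.

\section{Three Classes of Dynamic Schemes}
\label{sec:model}

A source $s$ with uplink capacity $U_s>0$ has a file of size $B$. Peer
$i\in\{1,\dots,N\}$ has uplink capacity $U_i\in[0,\infty)$, downlink
capacity $D_i\in(0,\infty]$ and deadline $t_i\in(0,\infty]$. A peer with
$t_i=\infty$ is a \emph{helper}, and at least one deadline is finite.
Write
\[
U=\sum_{i=1}^N U_i,\qquad C=U_s+U .
\]
A scheme \emph{meets} $\mathbf t=(t_1,\dots,t_N)$ if every peer with a
finite deadline can decode the file by that deadline. The WSDT of a
scheme is the sum of the download times with weights $W_i\ge0$.

\subsection{Routing, Rateless Coding and Network Coding}

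We use the fluid model of \cite{Wu,XSW}. Time is divided into finitely
many epochs, with constant rates in each. In an epoch of length $\Delta$,
node $u$ sends a volume of at most $U_u\Delta$ and peer $i$ receives at
most $D_i\Delta$. Data can be stored, and can be relayed in the epoch in
which it arrives. An epoch can be split at any time by dividing its
volumes proportionally.

In the first two classes of schemes, each chunk travels unchanged along
a tree. The edges of the tree are labeled with epochs, and the labels do
not decrease along any path from the root. In particular no peer
receives a chunk twice, which loses no generality. We write $|X|$ for
the volume of a set $X$ of chunks.

\begin{itemize}
\item In a \emph{routing scheme} the chunks are the pieces of the file,
and a peer finishes when it has all of them.
\item In a \emph{rateless scheme} the source can create new chunks
without limit, and a peer finishes when it has distinct chunks of volume
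$B$. This is the zero-overhead assumption of \cite{XSW}. We also let a
finished peer create new chunks. This strengthens
Theorem~\ref{thm:recode}, and none of our constructions uses it.
\item In a \emph{network coding scheme} every node may combine what it
has received. Form the time-expanded graph, which has one copy of each
node per epoch, edges whose capacities are the transmitted volumes, and
infinite edges from each copy of a node to the next. The volumes allow
$\mathbf t$ to be met if and only if, for each finite $t_i$, this graph
has a flow of value $B$ from the first copy of $s$ to the copy of $i$
whose epoch ends at $t_i$ \cite{ACLY,LYC,Wu}.
\end{itemize}

Each class is a special case of the next. A routing or rateless scheme
has \emph{depth 2} if all its trees are rooted at $s$ and have depth at
most two.

Fix the peers and the deadlines, and suppose that some finite source
uplink suffices. Let $\Srt\ge\Srl\ge\Snc$ be the infima of the source
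uplinks with which the three classes meet $\mathbf t$.

\subsection{Two Basic Lemmas}

The first lemma turns an infeasibility proof into a strict gap.

\begin{lemma}\label{lem:closed}
Fix $N$, $B$, the downlinks and the set of helpers. The set of uplink
capacities and finite deadlines for which a routing scheme exists is
closed. The same holds for rateless schemes.
\end{lemma}

\begin{proof}
Stop the scheme at the last finite deadline. Consecutive epochs can be
merged if no peer finishes between them, so $N+1$ epochs suffice. There
are then finitely many labeled trees, and finitely many ways to specify
which peers must have finished by the end of each epoch. Given a
convergent sequence of feasible instances, pass to a subsequence with
the same specification. The epoch lengths and tree volumes are bounded,
so they converge along a further subsequence. All constraints are
equalities or non-strict inequalities between continuous functions, and
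they hold in the limit.
\end{proof}

The second lemma records all that the upper bounds use about network
coding. Let $\tau_1<\dots<\tau_m$ be the distinct finite deadlines, let
$\tau_0=0$, and let $\Delta_e=\tau_e-\tau_{e-1}$. For an array
$x_{u,i,e}$ write
\[
y_{i,e}=\sum_u x_{u,i,e},\qquad X_{u,i,e}=\sum_{f\le e}x_{u,i,f}.
\]

\begin{lemma}\label{lem:necessary}
If a network coding scheme meets $\mathbf t$, then $U_s\tau_1\ge B$, and
there are $x_{u,i,e}\ge0$ such that for all nodes $u$, peers $i,j$ and
$1\le e\le m$,
\begin{align}
\sum_{k=1}^N x_{u,k,e}&\le U_u\Delta_e,\qquad y_{i,e}\le D_i\Delta_e,
\label{eq:cap}\\
X_{j,i,e}&\le D_j\tau_e. \label{eq:stock}
\end{align}
If $t_i$ is finite, then $\sum_e y_{i,e}=B$ and $y_{i,e}=0$ whenever
$\tau_e>t_i$. If $i$ is a helper, then $y_{i,e}=0$ for all $e$.
\end{lemma}

\begin{proof}
A flow of value $B$ leaves the source by time $\tau_1$, so
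$U_s\tau_1\ge B$. For each finite $t_i$, decompose the flow to $i$ into
paths and stop each path at its first copy of $i$. Let $x_{u,i,e}$ be
the volume of the paths whose last edge is a transmission from $u$
during $(\tau_{e-1},\tau_e]$. For a helper set $x_{u,i,e}=0$. Every path
counted by $X_{j,i,e}$ has crossed the downlink of $j$ by time $\tau_e$,
which gives (\ref{eq:stock}). The other statements are immediate.
\end{proof}

\section{A Linear Coding Gain in Source Uplink}
\label{sec:lower}

\subsection{The Network and the Coded Scheme}

For an integer $n\ge1$, Table~\ref{tab:large} defines a network
$\mathcal N_n$ with $B=90$ and $U_s=10$. It has three relays and $7n$
other peers, called \emph{receivers} in this section. Every peer
satisfies $U_i\le 7nD_i$.

\begin{table}[ht]
\caption{The network $\mathcal N_n$.}\label{tab:large}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Peers & Number & Uplink & Downlink & Deadline\\
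\hline\hline
Relay $R_1$ & $1$ & $56n$ & $8$ & $45/4$\\
Relay $R_2$ & $1$ & $6n$ & $1$ & $90$\\
Relay $R_3$ & $1$ & $5n$ & $1$ & $90$\\
Early receivers & $5n$ & $0$ & $10$ & $9$\\
Slow receivers & $n$ & $0$ & $9$ & $10$\\
Late receivers & $n$ & $0$ & $18$ & $10$\\
\hline
\end{tabular}
\end{table}

Cut the file into 90 unit blocks. Group them into a set $A_1$ of 72
blocks, $A_2=\{a_1,\dots,a_9\}$ and $A_3=\{b_1,\dots,b_9\}$.

During $[0,9]$ the source sends $A_k$ to $R_k$. Relay $R_1$ forwards
$A_1$ to all receivers, $R_2$ forwards $A_2$ to the early and slow
receivers, and $R_3$ forwards $A_3$ to the early receivers. The relays
send $504n$, $54n$ and $45n$ blocks, which are their capacities. The
early receivers finish at time 9.

During $[9,10]$ the source sends $R_1$ the eight blocks
\[
a_6\oplus b_1,\quad a_7\oplus b_2,\quad a_8\oplus b_3,\quad
a_9\oplus b_4,\quad b_6,\ b_7,\ b_8,\ b_9,
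\]
and $R_1$ forwards them to the slow and late receivers. The source sends
$b_5$ to $R_2$, which forwards it to the slow receivers. Each late
receiver also gets $a_1,\dots,a_5$ from $R_2$ and $b_1,\dots,b_5$ from
$R_3$. The relays send $16n$, $6n$ and $5n$ blocks. A slow receiver gets
9 blocks and decodes using $a_6,\dots,a_9$. A late receiver gets 18
blocks and decodes using $b_1,\dots,b_4$. This is the familiar use of an
XOR for receivers with different side information \cite{BK,ACLY}.

The relay downlinks sum to $U_s$, so the source can keep all three full
of new information from time 0 until the relays finish. Each relay then
finishes at its deadline $B/D_i$. The same volumes, with a new chunk in
every source transmission, form a depth-2 rateless scheme.

\subsection{The Bound for Routing}

After time 9, relay $R_1$ can fetch only eight more units. Without
coding, these are useful to the slow receivers only if they come from
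$A_3$. But then $R_3$ has little left that the late receivers need, and
its uplink is wasted. The next lemma shows that no other placement of
the chunks avoids this conflict.

\begin{lemma}\label{lem:conflict}
Consider a routing scheme for $\mathcal N_n$ in which the source uplink
and the receiver downlinks are unrestricted. Suppose that at time 9
every early receiver has the file and every slow receiver has volume at
least 81, and that at time 10 every receiver has the file. Then by time
10 the source sends a volume of at least $10n/21$ to the receivers.
\end{lemma}

\begin{proof}
Let $V_k$ and $Y_k$ be the sets of chunks held by $R_k$ at times 9 and
10. The relay downlinks give
\[
|V_1|\le72,\qquad |V_2|,|V_3|\le9,\qquad |Y_1|\le80,\qquad |Y_3|\le10 .
\]
Define
\[
\omega=90-|V_1\cup V_2\cup V_3|,\qquad v=|Y_1\setminus(V_1\cup V_2)| .
\]
Let $n\mu_E$, $n\mu_S$ and $n\mu_L$ be the volumes that the source sends
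to the early, slow and late receivers, and let $\mu=\mu_E+\mu_S+\mu_L$.
Let $ng$ be the volume that $R_3$ sends to the slow receivers by time 9.

Each early receiver gets at least $\omega$ from the source. It gets at
most 81 from $R_1$ and $R_2$, so by time 9 relay $R_3$ spends at least
$(45-\mu_E)n$ of its capacity $45n$ on the early receivers. Hence
\begin{equation}\label{eq:small}
\omega\le\mu_E/5,\qquad g\le\mu_E .
\end{equation}

\textbf{(Upper bound on $v$)} All but at most $\omega$ of
$Y_1\setminus(V_1\cup V_2)$ lies in $V_3\subseteq Y_3$. Thus
$|Y_1\cup Y_3|\le90-(v-\omega)$, and each late receiver gets at least
$v-\omega$ from $R_2$ and the source. Each early receiver gets at least
9 from $R_2$ and the source. By time 9, each slow receiver gets at least
9 from $R_2$, $R_3$ and the source. Relay $R_2$ can send $60n$ by time
10, so
\begin{equation}\label{eq:vupper}
60\ge(v-\omega)+45+9-g-\mu .
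\end{equation}

\textbf{(Lower bound on $v$)} Let $Z_i$ be the set held by slow receiver
$i$ at time 9, and let $o_i=|Z_i\setminus(V_1\cup V_2)|$. These chunks
came from $R_3$ or the source, so $\sum_i o_i\le(g+\mu_S)n$. Since
$|V_1\cup V_2|\le81\le|Z_i|$, we have
$|(V_1\cup V_2)\setminus Z_i|\le o_i$.

A chunk that $i$ gets from $R_1$ lies in $V_1$, in
$Y_1\setminus(V_1\cup V_2)$, or in $V_2\setminus V_1$. In the last case
it arrives after time 9, so it is not in $Z_i$. Therefore $i$ gets at
most $72+v+o_i$ from $R_1$. An early receiver gets at most 72 from
$R_1$, and a late receiver at most 80. Everything else comes from the
source or from $R_2$ and $R_3$, which together can send $110n$ by time
10. Hence
\begin{equation}\label{eq:vlower}
110\ge(18-v-g-\mu_S)+90+10-\mu .
\end{equation}

Adding (\ref{eq:vupper}) and (\ref{eq:vlower}) and using
(\ref{eq:small}) gives
\[
2\le\omega+2g+\mu_S+2\mu\le\tfrac{11}{5}\mu_E+\mu_S+2\mu
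\le\tfrac{21}{5}\mu . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
\textbf{(Lower Bounds for Routing)} The network $\mathcal N_n$ has the
following properties.
\begin{enumerate}
\item[(a)] For the deadlines of Table~\ref{tab:large}, $\Snc=\Srl=10$
and $\Srt\ge n/21$.
\item[(b)] With $U_s=10$, every routing scheme makes some receiver miss
its deadline by at least $(10/21-100/n)/86$.
\item[(c)] With $U_s=10$, a rateless scheme has sum download time
$65n+765/4$ over all peers, and every routing scheme exceeds this by at
least $n/76-8$. The ratio is above $1+1/5000$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(To Show (a))} The deadline 9 requires a source uplink of at
least 10, and the coded scheme uses 10. A slow receiver that finishes by
time 10 has at least 81 at time 9. Lemma~\ref{lem:conflict} thus gives
$10\,\Srt\ge10n/21$.

\textbf{(To Show (b))} Let $T_i$ be the download times of a routing
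scheme. All are at least 9, and those of the slow receivers are at least
10. Define
\[
E=\sum_{\rm early}(T_i-9),\quad S=\sum_{\rm slow}(T_i-10),\quad
L^+=\sum_{\rm late}(T_i-10)^+,\quad L^-=\sum_{\rm late}(10-T_i)^+ .
\]
At time $t$, peer $i$ lacks at most $D_i(T_i-t)^+$. Add source
transmissions that bring the receivers up to the amounts required by
Lemma~\ref{lem:conflict}, and delete transmissions that become
duplicates. The receivers do not upload, so the relays are unaffected.
The added volume is at most $10E+9S$ for time 9 and at most $9S+18L^+$
for time 10. The original source sends at most 100 by time 10, so
\begin{equation}\label{eq:lateness}
10E+18S+18L^+\ge10n/21-100 .
\end{equation}
If the largest lateness of a receiver is $\delta\ge0$, the left side is
at most $86n\delta$.

\textbf{(To Show (c))} The deadlines sum to $65n+765/4$, and no relay
can finish before its deadline. It remains to bound $E+S+L^+-L^-$.

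A late receiver that has volume $y$ at time 9 satisfies
$10-T_i\le(y-72)/18$. So $18L^-$ is at most the volume that the late
receivers get from $R_2$, $R_3$ and the source by time 9. These nodes
send at most $99n+90$ by then. The early receivers take at least
$90n-10E$ of it and the slow receivers at least $9n-9S$. Hence
$18L^-\le90+10E+9S$. With (\ref{eq:lateness}),
\[
36(E+S+L^+-L^-)\ge16E+18S+36L^+-180\ge10n/21-280 .
\]
The excess is therefore at least $n/76-8$. Finally,
$65\cdot76<5000$.
\end{proof}

\section{Depth-2 Schemes for Arbitrary Deadlines}
\label{sec:upper}

Throughout this section a network coding scheme meets $\mathbf t$ with
source uplink $U_s$, and $x$ and $y$ are given by
Lemma~\ref{lem:necessary}. Epoch $e$ is the interval
$(\tau_{e-1},\tau_e]$. By (\ref{eq:cap}), $\sum_i y_{i,e}\le C\Delta_e$.

\subsection{The Routing-Based Scheme}

As in Mutualcast \cite{Mutualcast}, each node is responsible for one
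segment of the file. Given fractions $\alpha_u\ge0$ that sum to one,
node $u$ is assigned a segment of size $\alpha_uB$, which it obtains
from the source if it is a peer. In the \emph{proportional schedule},
node $u$ sends each peer $i\ne u$ the next $\alpha_uy_{i,e}$ units of
its segment in epoch $e$. Node $u$ then sends at most
$\alpha_uC\Delta_e$, and peer $i$ receives $(1-\alpha_i)y_{i,e}$ apart
from its own segment. Every other segment reaches $i$ by a finite
deadline $t_i$. What remains is to deliver the segments to their owners
through the limited downlinks.

\begin{theorem}\label{thm:routing}
\textbf{(Upper Bounds for Routing)} Suppose that $U_i\le\sigma D_i$ for
all $i$, where $\sigma\ge1$, and that network coding meets $\mathbf t$
with source uplink $U_s$. Then depth-2 routing meets
\begin{enumerate}
\item[(a)] the deadlines $t_i$ with source uplink
$\max(2,1+\sigma/4)\,U_s$;
\item[(b)] the deadlines $t_i+2\sigma B/C$ with source uplink $U_s$.
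\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(To Show (a))} Let $K=\max(C,\sigma U_s)$. Set $\alpha_i=U_i/K$
for the peers and $\alpha_s=1-U/K$. The source delivers all segments in
epoch 1, alongside the proportional schedule. The peer uplinks suffice
because $K\ge C$. Each peer can receive its own segment in time because
\[
\alpha_iB\le\frac{U_iB}{\sigma U_s}\le D_i\tau_1 .
\]

In epoch 1, a peer with a finite deadline is due to receive
$y_{i,1}+\alpha_i(B-y_{i,1})\le B$. If this exceeds $D_i\tau_1$, cancel
the excess from its deliveries of other segments. In that case
$D_i<B/\tau_1\le U_s$, and the cancelled volume is at most
\[
\alpha_i(B-y_{i,1})=\sum_{e\ge2}\alpha_iy_{i,e}.
\]
The source sends the cancelled chunks later, at most $\alpha_iy_{i,e}$
of them in epoch $e$. Peer $i$ then receives at most $y_{i,e}$ in epoch
$e\ge2$ and finishes by $t_i$. These repairs have rate at most
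$\alpha_iD_i\le\alpha_iU_s$. The delivery of the segment in epoch 1 also
has rate at most $\alpha_iU_s$.

In every epoch the source rate is therefore at most
\[
\alpha_sC+\frac UK\,U_s=C-\frac{U^2}{K}.
\]
If $K=C$, this equals $U_s(C+U)/C\le2U_s$. If $K=\sigma U_s$, it equals
$U_s+U-U^2/(\sigma U_s)\le(1+\sigma/4)U_s$.

\textbf{(To Show (b))} Suppose first that $U\le U_s$, and set
$\alpha_u=U_u/C$ for all nodes. Deliver the segments in a preliminary
epoch of length $\sigma B/C$. This is possible because $U\le\sigma U_s$
and $U_i\le\sigma D_i$. Then run the proportional schedule.

Suppose now that $U>U_s$. Set $\alpha_i=U_i/U$ and $\alpha_s=0$. Split
the first epoch proportionally, if necessary, so that $\tau_1=B/U_s$.
Lengthen this epoch by $\sigma B/U<2\sigma B/C$ and shift the later
epochs accordingly. In the first epoch the source delivers the segments,
of total volume $B$, while the peers follow the proportional schedule.
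Peer $i$ sends at most $\alpha_iC\tau_1=U_i(\tau_1+B/U)$ and receives at
most $y_{i,1}+\alpha_iB\le D_i(\tau_1+\sigma B/U)$. In each later epoch,
the source takes over a fraction $U_s/C$ of every transmission. It sends
at most $U_s\Delta_e$, and peer $i$ sends at most
$\alpha_iU\Delta_e=U_i\Delta_e$.
\end{proof}

\begin{corollary}\label{cor:gain}
For $\sigma\ge1$, let $G(\sigma,N)$ be the supremum of $\Srt/\Snc$ over
networks with at most $N$ peers and $U_i\le\sigma D_i$, and over
deadlines with $\Snc<\infty$. Then
\[
\max\left(1,\frac1{210}\left\lfloor\frac{\min(\sigma,N-3)}7
\right\rfloor\right)\le G(\sigma,N)\le
\min\Big(N,\max\big(2,1+\tfrac\sigma4\big)\Big).
\]
In particular, $G(\sigma,N)=\Theta(\min(\sigma,N))$.
\end{corollary}

\begin{proof}
The source can serve each peer directly at rate
$B/t_i\le\min(D_i,U_s)$, which gives the bound $N$. The other bounds
follow from Theorems~\ref{thm:lower}(a) and \ref{thm:routing}(a).
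\end{proof}

\begin{corollary}\label{cor:sum}
If $U_i\le\sigma D_i$ for all $i$, where $\sigma\ge1$, then the minimum
sum download time of all $N$ peers under routing is at most
$1+4\sigma/(N+1)$ times the minimum under network coding.
\end{corollary}

\begin{proof}
The $k$-th peer to finish does so no earlier than $kB/C$, so every
scheme has sum download time at least $N(N+1)B/(2C)$.
Theorem~\ref{thm:routing}(b) adds at most $2\sigma NB/C$.
\end{proof}

The delay in Theorem~\ref{thm:routing}(b) also has the right order for
large $\sigma$. In $\mathcal N_n$ we have $\sigma B/C<630/67$, so for
large $n$ Theorem~\ref{thm:lower}(b) forces a delay of at least
$\sigma B/(2000\,C)$.

\subsection{The Rateless-Coding-Based Scheme}

If the source could fill every downlink with new chunks, then
(\ref{eq:stock}) would give each peer enough chunks to make its
transmissions $x_{j,i,e}$. That could take far more than $U_s$. We fill
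only the downlinks of the peers with the largest ratios $U_j/D_j$, and
treat all other uploading peers as one pooled relay $p$. The next lemma
moves load between relays until the pool needs only a small feed. Its
proof uses the standard method of augmenting along the difference of two
flows \cite{AMO}.

\begin{lemma}\label{lem:exchange}
\textbf{(Exchange)} Let $H$ be a finite set and $p\notin H$. For
$j\in H\cup\{p\}$, let $U_j\ge0$ and $a_j>0$ satisfy
$\tau_1\sum_ja_j\ge B$ and $U_p/a_p\le U_h/a_h$ for all $h\in H$.
Suppose that an array $x_{j,i,e}\ge0$, with $j\in H\cup\{p\}$, satisfies
\begin{equation}\label{eq:admissible}
\sum_ix_{j,i,e}\le U_j\Delta_e,\qquad \sum_jX_{j,i,m}\le B,\qquad
X_{h,i,e}\le a_h\tau_e\quad(h\in H).
\end{equation}
Then some nonnegative array with the same sums $\sum_jx_{j,i,e}$
satisfies (\ref{eq:admissible}) and also $X_{p,i,e}\le a_p\tau_e$ for
all $i,e$.
\end{lemma}

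\begin{proof}
The nonnegative arrays that have the given sums and satisfy
(\ref{eq:admissible}) form a compact set. Choose one that minimizes
$a=\max_{i,e}X_{p,i,e}/\tau_e$ and, subject to this, the number of pairs
attaining the maximum. Suppose that $a>a_p$, and let $(k,f)$ be such a
pair. Then $X_{p,k,m}>a_p\tau_1$, whereas
$\sum_jX_{j,k,m}\le\tau_1\sum_ja_j$. So some $h\in H$ has
\begin{equation}\label{eq:slack}
X_{h,k,m}<a_h\tau_1 .
\end{equation}

Form a directed graph with vertices $o$, $z$, the epochs $e$ and the
pairs $(i,e)$. Its arcs are
\[
o\to e,\qquad e\to(i,e),\qquad (i,e)\to(i,e+1),
\]
where $(i,m+1)$ means $z$. Call the last kind \emph{chain arcs}. Putting
the values $\sum_ix_{j,i,e}$, $x_{j,i,e}$ and $X_{j,i,e}$ on the three
kinds of arcs gives a flow $\phi_j$ from $o$ to $z$, and every
nonnegative flow from $o$ to $z$ has this form. Let
\[
d=\phi_p/a-\phi_h/a_h .
\]
A \emph{step} traverses an arc forward where $d>0$, or backward where
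$d<0$. The chain from $(k,f)$ to $z$ consists of forward steps, because
on its arcs $\phi_p/a\ge\tau_1>\phi_h/a_h$ by (\ref{eq:slack}).

Let $Z$ be the set of vertices from which $(k,f)$ can be reached by
steps. No step enters $Z$. If $Z$ contained neither $o$ nor $z$,
conservation of $d$ would imply that no step leaves $Z$. The chain from
$(k,f)$ to $z$ rules this out. Take a shortest sequence of steps from
$\{o,z\}$ to $(k,f)$, and append that chain. The resulting walk never
steps into $o$.

On each arc, let $\gamma$ be the number of forward traversals minus the
number of backward traversals. Then $\gamma$ is conserved except at $o$
and $z$, and it has the sign of $d$ wherever it is nonzero. It is
nonnegative on the arcs $o\to e$ and positive on the chain arc leaving
$(k,f)$. Replace $\phi_p$ by $\phi_p-\epsilon\gamma$ and $\phi_h$ by
$\phi_h+\epsilon\gamma$. This preserves the sums. For small
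$\epsilon>0$, the other constraints are preserved as follows.
\begin{itemize}
\item Where $\gamma>0$, we have $\phi_p>0$ and $\phi_h/a_h<\phi_p/a$.
The right side is at most $\tau_e$ on the chain arc leaving $(i,e)$, and
at most $U_p\Delta_e/a\le U_h\Delta_e/a_h$ on the arc $o\to e$. So
$\phi_h$ has room to increase.
\item Where $\gamma<0$, we have $\phi_h>0$, and the arc does not leave
$o$. If it is the chain arc leaving $(i,e)$, then
$\phi_p/a<\phi_h/a_h\le\tau_e$, so $\phi_p$ stays strictly below
$a\tau_e$.
\end{itemize}
The pair $(k,f)$ no longer attains the value $a$, and no new pair
reaches it. This contradicts the choice of the array.
\end{proof}

The sets are chosen by water-filling. Let $J=\{j:U_j>0\}$ be the set of
uploading peers. If $\sum_{j\in J}D_j\le U_s$, let $H=J$ and
$P=\emptyset$. Otherwise choose $\kappa>0$ such that
\begin{equation}\label{eq:water}
\sum_{j\in J}\min(D_j,U_j/\kappa)=U_s,
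\end{equation}
and let $H=\{j\in J:U_j\ge\kappa D_j\}$ and $P=J\setminus H$. In this
case $P$ is nonempty, and we define
\[
a_h=D_h\ \ (h\in H),\qquad U_p=\sum_{j\in P}U_j,\qquad a_p=U_p/\kappa,
\qquad x_{p,i,e}=\sum_{j\in P}x_{j,i,e}.
\]
By (\ref{eq:water}), $a_p+\sum_{h\in H}a_h=U_s$. The hypotheses of
Lemma~\ref{lem:exchange} then follow from Lemma~\ref{lem:necessary}.
Write $\theta_j=U_j/U_p$ for $j\in P$. Algorithm~\ref{alg:rateless}
gives the scheme.

\begin{algorithm}[ht]
\caption{Depth-2 Rateless Scheme for Given Deadlines}
\label{alg:rateless}
\begin{algorithmic}[1]
\STATE If $P\ne\emptyset$, apply Lemma~\ref{lem:exchange} and then set
$x_{j,i,e}\leftarrow\theta_jx_{p,i,e}$ for $j\in P$.
\STATE Set $r_j=D_j$ for $j\in H$, $r_j=\min(D_j,\theta_jU_s)$ for
$j\in P$, and $r_j=0$ otherwise. The source sends peer $j$ a \emph{feed}
of new chunks at the constant rate $r_j$.
\FOR{epoch $e=1$ to $m$}
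\STATE The source sends each peer $i$ a further volume $x_{s,i,e}$ of
new chunks.
\STATE Each peer $j$ sends each $i\ne j$ a volume $x_{j,i,e}$ of its
feed that it has not yet sent to $i$.
\STATE If the total for $i$ exceeds $D_i\Delta_e$, reduce the
transmissions to $i$ in lines 4 and 5 until the total equals
$D_i\Delta_e$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rateless}
\textbf{(Upper Bound for Rateless Coding)} For arbitrary uplink and
downlink capacities, if network coding meets $\mathbf t$ with source
uplink $U_s$, then a depth-2 rateless scheme meets $\mathbf t$ with
source uplink $3U_s$.
\end{theorem}

\begin{proof}
Line 1 leaves every $y_{i,e}$ unchanged and respects the peer uplinks.
Line 6 enforces the downlinks. The feeds to $H$, the feeds to $P$ and
line 4 each use a source rate of at most $U_s$.

Line 5 is possible if $X_{j,i,e}\le r_j\tau_e$. For $j\in H$ this is
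(\ref{eq:stock}), which line 1 preserves. For $j\in P$ we have
$X_{j,i,e}\le\theta_ja_p\tau_e$, where $\theta_ja_p=U_j/\kappa<D_j$ and
$\theta_ja_p\le\theta_jU_s$.

Consider a peer $i$ with a finite deadline. All its chunks are distinct,
and in epoch $e$ it receives
\begin{equation}\label{eq:received}
\min\big(D_i\Delta_e,\ r_i\Delta_e+y_{i,e}-x_{i,i,e}\big).
\end{equation}
The term $x_{i,i,e}$ appears because line 1 may assign a peer to serve
itself. There are three cases.
\begin{itemize}
\item If $i\in H$, then (\ref{eq:received}) equals $D_i\Delta_e$. If
$i\notin J$, then $x_{i,i,e}=0$. In either case (\ref{eq:received}) is
at least $y_{i,e}$.
\item If $i\in P$ and $D_i\le U_s$, then
$x_{i,i,e}\le\theta_iD_i\Delta_e\le r_i\Delta_e$. Again
(\ref{eq:received}) is at least $y_{i,e}$.
\item If $i\in P$ and $D_i>U_s$, then $r_i=\theta_iU_s$. If the downlink
of $i$ is full in epoch 1, it receives $D_i\tau_1\ge B$ there. Otherwise
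it receives $r_i\tau_1+y_{i,1}-x_{i,i,1}$ in epoch 1, and at least
$y_{i,e}-x_{i,i,e}$ in each later epoch. This is enough, because
$r_i\tau_1\ge\theta_iB\ge\sum_ex_{i,i,e}$.
\end{itemize}
In every case $i$ has volume at least $B$ by time $t_i$.
\end{proof}

\section{Networks with $D_i\ge U_i$}
\label{sec:small}

When $D_i\ge U_i$ for all $i$, Theorem~\ref{thm:routing} gives
$\Srt\le2\,\Snc$. This section shows that the three classes are still
distinct. Both examples use peers that cannot upload and that finish at
time $B/U_s$. The source then has time to send each chunk only once, so
every chunk is left at some uploading peer. A helper later cannot find
enough chunks that are new to all the peers it serves.

\subsection{Routing Does Not Always Minimize WSDT}

Let $B=U_s=7$, and take six peers with
\[
(U_i,D_i)=(0,7),\ (0,7),\ (4,5),\ (4,5),\ (0,15),\ (15,15).
\]
Peers 1 to 5 have weight one. Peer 6 is a helper and has weight zero.

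\begin{theorem}\label{thm:six}
In this network a depth-2 rateless scheme has WSDT $91/15$, and the
minimum WSDT of routing is strictly larger.
\end{theorem}

\begin{proof}
\textbf{(Achievability)} During $[0,1]$ the source sends new chunks of
volumes 2, 2 and 3 to peers 3, 4 and 6. Peers 3 and 4 forward theirs to
peers 1 and 2. The helper forwards its chunks to all five other peers.
At time 1, peers 1 to 5 hold $7,7,5,5,3$.

During $[1,7/5]$ the source sends new chunks to the helper at rate 5,
and the helper forwards them to the unfinished peers. Until time
$19/15$, peer 5 also gets new chunks from the source at rate 2, and each
of peers 3 and 4 sends it, at rate 4, chunks received from the source in
$[0,1]$. Each needs only $16/15\le2$ such chunks. The download times are
$1,1,7/5,7/5,19/15$, and their sum is $91/15$.

\textbf{(Converse)} By Lemma~\ref{lem:closed} the routing minimum is
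attained. Suppose that a routing scheme has download times $T_i$ with
$\sum_{i\le5}T_i\le91/15$. Let $\ell_i$ be the volume that peer $i$
lacks at time 1. No peer finishes before time 1, so
$T_i\ge1+\ell_i/D_i$. Also $\ell_3,\ell_4\ge2$.

Suppose that the helper receives $y$ and sends $u$ during $[0,1]$. Then
$u\le\min(15,5y)$, so $u-y\le12$, with equality only if $u=15$ and
$y=3$. The other nodes send at most 15. Peers 1 to 5 therefore hold at
most 27 at time 1, and $\sum_{i\le5}\ell_i\ge8$. Hence
\[
\sum_{i\le5}T_i\ge5+\frac1{15}\sum_{i\le5}\ell_i
+\frac2{15}(\ell_3+\ell_4)+\frac8{105}(\ell_1+\ell_2)\ge\frac{91}{15}.
\]
Equality must hold throughout. So $(\ell_1,\dots,\ell_5)=(0,0,2,2,4)$,
and by time 1 the helper has sent each of its chunks to all five other
peers. Moreover, peers 3, 4 and 5 download at full rate during
$[1,1+\delta]$, where $\delta=4/15$.

By time 1 the source has sent each chunk exactly once, and both peers 1
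and 2 have received it. Its first recipient was therefore peer 3, 4 or
6. In each case, peer 3 or peer 4 holds it at time 1.

Suppose that the helper receives $y'$ and sends $u'$ during
$[1,1+\delta]$. Nobody needs its earlier chunks, and each chunk it now
receives is missing at no more than two other peers. Thus
$u'\le\min(15\delta,2y')$, which gives $u'-y'\le15\delta/2$. But peers
3, 4 and 5 receive $25\delta$, and the nodes other than the helper send
at most $15\delta$. This requires $u'-y'\ge10\delta$, a contradiction.
\end{proof}

\subsection{Coding at an Unfinished Peer Can Be Necessary}

Let $B=20$ and $U_s=1$, and take the 29 peers of Table~\ref{tab:recode}.

\begin{table}[ht]
\caption{A network that separates rateless coding from network coding.}
\label{tab:recode}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Peers & Number & Uplink & Downlink & Deadline\\
\hline\hline
Early peers & $24$ & $0$ & $1$ & $20$\\
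$M_1,M_2,M_3$ & $3$ & $6$ & $8$ & $21$\\
$Q$ & $1$ & $1$ & $1$ & $21$\\
Helper $R$ & $1$ & $7$ & $7$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:recode}
Binary linear network coding meets the deadlines of
Table~\ref{tab:recode}. No rateless scheme meets them, even with trees
of arbitrary depth and with finished peers creating new chunks. Hence
$\Srl>\Snc=1$.
\end{theorem}

\begin{proof}
\textbf{(Achievability)} Cut the file into four sets $A_0,\dots,A_3$ of
five unit blocks each. For $k=1,2,3$, single out two blocks
$c_k,w_k\in A_k$.

During $[0,20]$ the source sends $A_0$ to $R$ and $A_k$ to $M_k$. The
helper forwards $A_0$ to all 28 other peers, which takes 140 blocks.
Peer $M_k$ sends $c_k$ to the other two peers $M_l$. It sends $A_k$ to
$Q$, except that $M_1$ omits $c_1$. It also sends $A_k$ to every early
peer, except that $Q$ makes 6, 7 and 7 of the deliveries of $w_1$, $w_2$
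and $w_3$ respectively. Each $M_k$ thus sends 120 blocks and $Q$ sends
20. At time 20 the early peers have finished, each $M_k$ has 12 blocks,
and $Q$ has every block except $c_1$.

During $[20,21]$, each $M_k$ sends the three blocks of
$A_k\setminus\{c_k,w_k\}$ to the other two peers $M_l$. The source sends
$c_1\oplus w_1\oplus w_3$ to $R$, and $Q$ sends $w_2\oplus w_3$ to $R$.
The helper forwards both blocks to each $M_k$ and the first block to
$Q$, seven blocks in all. Each $M_k$ receives eight blocks. It knows
$c_1$ and $w_k$, so it recovers the other two blocks $w_l$. Peer $Q$
recovers $c_1$.

\textbf{(Converse)} Suppose that a rateless scheme meets the deadlines.
At time 20, each $M_k$ must hold at least 12 and $Q$ at least 19. The
peers other than $R$ thus receive at least $480+36+19=535$ by then,
while the nodes other than $R$ send at most 400. If $R$ receives $y$ and
sends $u$ in this period, then $u\le\min(140,28y)$, so $u-y\le135$.
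Equality must hold throughout. Each $M_k$ holds exactly 12, $Q$ holds
exactly 19, and $R$ holds volume 5, all of which it has sent to all 28
other peers.

By the downlink constraints, no peer with a positive uplink finishes
before time 21. So all chunks sent by then are created by the source.
The early peers finish at time 20. Hence during $[0,20]$ the source
sends distinct chunks of volume 20, each exactly once, and every early
peer gets all of them.

Call a chunk \emph{unseen} if none of $M_1,M_2,M_3$ holds it at time 20.
An unseen chunk sent during $[0,20]$ has not reached $R$ by time 20
either. The source must have sent it to $Q$, and $Q$ must have sent it
to all 24 early peers. Such chunks have volume at most $20/24$. Together
with the chunks created during $[20,21]$, the unseen chunks have volume
at most $11/6$.

During $[20,21]$, let $R$ receive $y'$ and send $u'$ to $M_1,M_2,M_3$
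and $Q$. These four peers need 25, and the nodes other than $R$ send at
most 20. So $u'-y'\ge5$, and $u'\le7$ gives $y'\le2$. All four already
have the earlier chunks of $R$. A newly received chunk can go to all
three peers $M_k$ only if it is unseen, and $Q$ accepts at most 1.
Therefore $u'\le2y'+11/6+1$, and
\[
u'-y'\le y'+\frac{17}6\le\frac{29}6<5 .
\]
This is a contradiction. The deadline 20 gives $\Snc\ge1$, and
Lemma~\ref{lem:closed} gives $\Srl>1$.
\end{proof}

The zero uplinks only simplify the examples. By
Lemma~\ref{lem:closed}, deadlines that routing or rateless coding cannot
meet remain infeasible when those uplinks are replaced by sufficiently
small positive numbers.

\section{Conclusion}
\label{sec:conclusion}

This paper compares routing, rateless coding and network coding for P2P
file transfer with uplink constraints, downlink constraints and
individual deadlines. The three classes achieve different download time
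regions, even when $D_i\ge U_i$ for every peer. When
$U_i\le\sigma D_i$, routing needs in the worst case
$\Theta(\min(\sigma,N))$ times the source uplink of network coding.
Depth-2 rateless coding never needs more than three times that uplink.

The constants are not determined. For large $\sigma$ and
$N\ge\sigma+3$, the worst-case factor for routing lies between roughly
$\sigma/1470$ and $\sigma/4$. For rateless coding it is larger than 1
and at most 3. Theorem~\ref{thm:recode} separates rateless coding from
network coding at one vector of deadlines, and we do not know whether
their minimum WSDTs can differ.

\end{document}
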